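# Monotonizing linear programs with three nonzeroes per column takes many rounds in the arithmetic model

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program with up to two nonzeroes per column (LP2) can be rewritten as a generalized network flow problem. We show that no fast parallel reduction in the arithmetic model does the same for three nonzeroes per column. We consider deterministic algorithms on real inputs that use arithmetic and comparisons, but no bit operations. They may solve, at unit cost, LP2s whose gains, supplies and costs all depend on the input. With polynomially many processors and LP2s of polynomial size, such an algorithm needs $\Omega(N^{1/3}/\log^4N)$ steps to solve exactly an explicit linear program in $N$ variables. The same bound holds for the semimetric relaxation of maximum cut on $N$ nodes, even if only the triangles at three roots are kept. For algorithms with constant gains and affine supplies and costs, a second family of programs needs $\Omega(N/\log^5N)$ rounds, which is tight up to the logarithmic factor.

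*Keywords:* Generalized flow; Parallel reductions; Lower bounds; Semimetric polytope

## 1. Introduction

We study how far the following problem can be used to solve other linear programs:

$$\text{(LP2)}\qquad \min\ qf\quad\text{s.t.}\quad Bf=b,\quad f\ge0,$$

where each column of $B$ has at most two nonzeroes. Inequalities and bounds on the variables can be brought into this form. Hochbaum [12] showed that every LP2 can be *monotonized*, that is, rewritten as a generalized flow problem of twice the size. Dadush et al. [4] later solved this problem in strongly polynomial time.

Every linear program can be written with three nonzeroes per column by copying variables. It is therefore natural to ask whether monotonization extends from two nonzeroes to three. One may allow much more than a single reformulation, namely many flow problems, each built from the solutions of earlier ones. The Lagrangian scheme for maximum cut described in [12] uses flows repeatedly in this way.

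The question has to be posed with some care. Polynomial time reductions cannot tell two nonzeroes from three, since both problems are in P. Parallel reductions that read bits cannot either, since maximum flow is P-complete [11]. Monotonization is a reduction of a more special kind: it is parallel, and it treats the data as real numbers. We prove that no reduction of this kind exists for three nonzeroes. This holds already for deciding whether $x=0$ is optimal in

$$\text{(LP3)}\qquad \max\ cx\quad\text{s.t.}\quad Ax=0,\quad x\ge0,$$

where $A$ is fixed, has at most three nonzeroes per column, and the real vector $c$ is the only input.

**Definition 1.** A *query* of size $m$ and degree $D$ is an LP2 with at most $m$ rows and $m$ columns, in which the entries of $B,b,q$ are real polynomials in $c$ of degree at most $D$. It is *linear* if $B$ is constant and $b,q$ are affine.

If the query has no optimum at $c$, the *answer* says which of the primal and the dual are infeasible. Otherwise the answer consists of the union $\sigma(c)$ of the supports of all optimal solutions, together with an optimal basis. A basis is given by the rows and columns of a maximal nonsingular submatrix.

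An *$(R,m,D)$-algorithm* has $R$ rounds. In each round it asks at most $m$ queries of size $m$ and degree $D$, chosen as an arbitrary function of the earlier answers. It then outputs yes or no. It must be correct whichever optimal bases are returned. It is *linear* if all its queries are.

We assume $R,D\ge1$ and $m\ge2$. Comparisons are special queries: the answer to $\min\{f_1+f_2: f_1-f_2=p(c),\ f\ge0\}$ gives the sign of $p(c)$. Our main result is the following.

**Theorem 1.1.** *For every large $N$ there is an explicit LP3 with at most $N$ variables and equations, and integer entries of absolute value at most $8$, for which every $(R,m,D)$-algorithm satisfies*

$$R\log^4m+\log D=\Omega(N^{1/3}).$$

Consider now a deterministic parallel machine with $m$ processors and real registers. In one step, each processor performs an operation $+,-,\times,/$, makes a comparison, or calls an oracle on an LP2 of size $m$. The oracle returns an answer as above, with the primal and dual basic solutions. Branching and addressing depend on the input only through comparisons and answers.

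**Corollary 1.1.** *Such a machine needs $\Omega(N^{1/3}/\log^4m)$ steps for the LP3 of Theorem 1.1.*

These bounds concern exact solution for inputs of unrestricted precision. They say nothing about approximation or about the bit model.

The proof measures how deeply the degeneracy of a linear program can be nested. Suppose that the input is perturbed repeatedly, each time by much less than before, and that each perturbation is only guaranteed to leave one prescribed hypersurface of moderate degree. An LP2 may change its optimal basis along exponentially many hypersurfaces. Nevertheless, we show in Section 2 that $O(\log^4m)$ such perturbations reach a point near which one basis stays optimal. We then give three applications:

1. An LP3 that stays degenerate through $\Omega(N^{1/3})$ perturbations, which proves Theorem 1.1 (Section 3).
2. A nearly tight bound of $\Omega(N/\log^5m)$ rounds for linear algorithms (Section 4).
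3. Both bounds for the semimetric relaxation of maximum cut with three or more roots (Section 5).

### 1.1. Related results

The closest earlier result is due to Mulmuley [16]. He proved that minimum cost flow and maximum flow have no fast parallel algorithms without bit operations, even on inputs of polynomial length. His argument uses the large number of breakpoints of parametric flow problems [3]. Counting breakpoints cannot separate flows from general linear programs, since both have exponentially many. In our model the flow problems are free. We know of no earlier lower bound for adaptive algorithms with such an oracle, even for ordinary flows.

Fiorini and Pashkovich [8] proved exponential lower bounds for expressing certain polytopes by a single uncapacitated flow problem. In the other direction, Itai [14] reduced linear programming to two-commodity flow, and Průša and Werner [18] reduced it to several combinatorial relaxations. Adler and von Stengel [1] give parallel reductions of linear programming to zero-sum games.

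Several ingredients below are borrowed. Lemma 2.1 is the cycle doubling argument of Fenner et al. [7], applied to gains. Contracting arcs whose flow is known to stay positive is the idea behind Orlin's algorithm [17]. The order of the auxiliary problems in Section 2.3 resembles the staged initialization in [5]. The construction in Section 3 combines the evaluation of circuits by linear programs [6] with repeated folding [2], and is modeled on the decomposition of a vector into scales in [9].

## 2. Removing the degeneracy of an LP2

**Definition 2.** In a *move* we name an open neighborhood of the current point and a nonzero polynomial $p$. An opponent then chooses a new current point in that neighborhood at which $p\ne0$. We say that the move *avoids* $p$. Its *degree* is the degree of $p$.

We avoid several polynomials by naming their product, and a nonzero rational function by avoiding its numerator and denominator. Each neighborhood is taken inside all the earlier ones. Thus whatever has been established near one current point remains true near all later ones. A query is *settled* at $z$ if one answer is valid for all $c$ near $z$.

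**Theorem 2.1.** *Given a query of size $m$ and degree $D$ and any starting point, we can force a point at which the query is settled in $O(\log^4m)$ moves of degree $m^{O(1)}D$. If the query is linear, each polynomial named is a product of $m^{O(1)}$ affine functions.*

We call a property *generic* if it holds over the field $\mathbb R(c)$ of rational functions. A set $S$ of columns is

- *tight* at $c$ if $B_S^T\pi=q_S$ is solvable at $c$;
- *spanning* at $c$ if $B_Sf=b$ is solvable at $c$, without sign constraints;
- *stable* at $c$ if the rank of $B_S$ at $c$ equals its generic rank.

The rank at a point never exceeds the generic rank. One move, avoiding a maximal nonzero minor, makes a given set stable. Likewise, avoiding a minor of the augmented matrix *preserves the inconsistency* of a generically inconsistent system at the new point.

If $S$ is stable at $z$, then near $z$ the kernel of $B_S$ and the pseudoinverse $B_S^+$ vary continuously. If $S$ is also generically tight or spanning, then it is tight or spanning at all points near $z$. Unmarked norms are maximum norms.

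### 2.1. Balanced sets and tight sets

In Sections 2.1 and 2.2 we assume that $B$ has no zero column, and we first avoid all its nonzero entries. Rows are *nodes*. Columns are *edges*, and those with one nonzero are *half-edges*. The equation $B_e^T\pi=q_e$ of an edge from $u$ to $v$ can be written as $\pi_v=\gamma\pi_u+\kappa$. We call $\gamma$ its *gain*, and multiply gains along walks.

A set of edges is *balanced* if it has no half-edge and all its closed walks have gain $1$. A connected set on $n$ nodes has rank $n-1$ if it is balanced, and rank $n$ otherwise. Hence a connected set is stable at $z$ if it is unbalanced at $z$ or generically balanced. A set is stable exactly when all its components are.

The *level* of a set $T$ is $-1$ if $T$ has a half-edge. Otherwise it is the largest $k\le\infty$ such that all closed walks in $T$ of length at most $2^k$ have generic gain $1$. Level $\infty$ means generically balanced, and finite levels are below $\log_2m$. Passing to a subset never lowers the level. Along a decreasing sequence of sets the level can therefore rise at most $h=\lceil\log_2m\rceil+1$ times.

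**Lemma 2.1.** *For every set $T$ of finite level there is a nonzero polynomial $p_T$ of degree $m^{O(1)}D$ with the following property. If $p_T(c)\ne0$ and $T'\subseteq T$ is balanced at $c$, then $T'$ has a higher level than $T$.*

**Proof.** For level $-1$ take $p_T=1$. For level $k\ge0$, the closed walks of length at most $2^{k+1}$ have at most $m^4$ distinct generic gains. This is clear for $k=0$. For $k\ge1$, cut such a walk into four walks of length at most $2^{k-1}$. The gain of each is determined by its ends, since two of them with the same ends form a closed walk of length at most $2^k$.

Let $p_T$ be the product of the numerators of $\gamma-1$ over those gains $\gamma\ne1$. A closed walk of length at most $2^{k+1}$ that has gain $1$ at $c$ then has generic gain $1$. □

We put $p_T=1$ for level $\infty$. A set-valued map $S$ is *shrinking* if, for every $c$, we have $S(c')\subseteq S(c)$ for all $c'$ near $c$.

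**Lemma 2.2.** *Let $S$ be shrinking, and let $S(c)$ be tight at $c$ for every $c$. Then $O(\log^2m)$ moves force a point $c$ at which $S(c)$ is generically tight.*

**Proof.** The *ball* of radius $r$ about $u$ consists of the edges of the current set $S$ that have an end at distance less than $r$ from $u$ in $S$. Balls shrink from move to move.

Take a breadth-first tree of a ball. Each non-tree edge gives a walk from $u$ of length at most $2r$ that is closed or ends in a half-edge. Elimination along this walk gives one linear equation in $\pi_u$. The ball is tight exactly when these equations have a common solution. As there is only one unknown, this holds if every two of them have one.

In particular, all balls of radius $1$ become generically tight after one move that preserves the inconsistency of all sets of at most four edges. We show how to pass from radius $r$ to radius $2r$ in $8h+1$ moves. This suffices, because balls of radius $m$ are components.

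Let $N(u)$ be the ball of radius $r$ about $u$, and let $v$ be one of its nodes. Project the generic solution set of the equations of $N(u)$ onto $(\pi_u,\pi_v)$. We call the resulting system a *summary*. If $N(u)$ is generically balanced, the summary is the equation $\pi_v=\gamma\pi_u+\kappa$ given by any $u$–$v$ walk in $N(u)$. Otherwise $N(u)$ has a unique generic solution $\pi^u$, and the summary is $\pi_u=\pi^u_u,\ \pi_v=\pi^u_v$.

In each of the $8h+1$ moves, avoid all $p_{N(u)}$ and the denominators of all $\pi^u$, and preserve the inconsistency of all systems of at most eight summaries. The move *fails at $u$* if $N(u)$ was not generically balanced, but the new ball about $u$ is balanced at the new point. By Lemma 2.1, at most $h$ moves fail at any one node.

Let $\pi$ solve the equations of $S(c')$ at the new point $c'$. If the move does not fail at $u$ and $v$ is in the new ball, then $\pi$ satisfies the old summary for $(u,v)$ at $c'$. Indeed, if $N(u)$ was generically balanced, use a walk in the new ball. Otherwise the new ball is unbalanced at $c'$, so its only solution is the restriction of $\pi^u(c')$.

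Finally, take two of the walks that test a ball of radius $2r$ in the last set $S$. Cut them into at most eight pieces of length at most $r$. Some move failed at none of the starting nodes of these pieces. The summaries for their ends were satisfied at the point chosen in that move, so they have a common generic solution. Each piece lay in the ball about its starting node, so this solution satisfies the relation imposed by each piece. Hence the two walks give generically consistent equations. □

### 2.2. Regular problems

Let $O(c)$ be the set of optimal solutions. Call the problem *regular* if $O(c)$ is always nonempty, is locally bounded, and has a closed graph. We assume this throughout the subsection. Then

$$\mu_e(c)=\max\{f_e:f\in O(c)\}$$

is upper semicontinuous. By complementary slackness, $\sigma(c)$ is tight at $c$, and every feasible solution supported in $\sigma(c)$ is optimal.

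An edge is *secure* at $c$ if $\mu_e$ is bounded away from zero near $c$. A set is secure if all its edges are. Secure edges stay secure in later moves.

**Lemma 2.3.** *For every point $z$ and every sufficiently small $\eta>0$, there are $\theta>0$ and a shrinking map $S_z$ on a neighborhood of $z$ with the following properties.*

(a) *$S_z(c)$ is the support of a point of $O(z)$, and so is spanning at $z$.*

(b) *$\{e:\mu_e(c)>\eta\}\subseteq S_z(c)\subseteq\{e:\mu_e(c)\ge\theta\}$. In particular, $S_z(c)$ is tight at $c$.*

(c) *Every component of $S_z(c)$ that is generically tight and stable at $z$ is secure at $c$.*

(d) *If $S_z(c)$ is generically tight, generically spanning and stable at $z$, then $\sigma$ is constant near $c$.*

**Proof.** There is $\theta>0$ such that, for $c$ near $z$, every $f\in O(c)$ is within $\eta$ of a point of $O(z)$ supported in $\{e:f_e\ge\theta\}$. Otherwise take counterexamples with $c\to z$ and $\theta\to0$. A subsequence of them converges to a point of $O(z)$, and this point eventually has the required property.

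Let $S_z(c)$ be the union of the supports of those points of $O(z)$ that are supported in $\{e:\mu_e(c)\ge\theta\}$. This map is shrinking by upper semicontinuity, and it satisfies (a) and (b).

For each support $S$ occurring in $O(z)$, fix $f^S\in O(z)$ with that support. We require $3\eta$ to be smaller than every positive entry of these finitely many vectors. Now let $S=S_z(c)$, let $c'$ be near $c$, and let $f\in O(c')$.

For (c), let $C$ be the component. The vector $f$ is within $\eta$ of some $f^0\in O(z)$ supported in $S$. The restriction $g$ of $f^S-f^0$ to $C$ lies in $\ker B_C(z)$. If the neighborhood of $z$ is small, stability implies that the projection $g'$ of $g$ onto $\ker B_C(c')$ is within $\eta$ of $g$. Thus $f+g'$ is feasible and at least $\eta$ on $C$. It has the same cost as $f$, since $C$ is tight at $c'$.

For (d), part (c) gives $S\subseteq\sigma(c')$. Suppose that $f$ is nonzero on the complement $\bar S$. At $c'$ the vector $b$ lies in the range of $B_S$, and hence so does $B_{\bar S}f_{\bar S}$. With all data evaluated at $c'$, put

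$$\hat f_{\bar S}=\rho f_{\bar S}/\|f_{\bar S}\|,\qquad \hat f_S=f^S_S+B_S^+\big(b-B_Sf^S_S-B_{\bar S}\hat f_{\bar S}\big).$$

There is $\rho>0$, depending only on $z$, for which $\hat f$ is feasible whenever $c'$ is near $z$. We require $\eta<\rho$. Since $\hat f$ is supported in $\sigma(c')$, it is optimal. So $\mu_e(c')>\eta$ for some $e\notin S$, contradicting (b) and $S_z(c')\subseteq S$. Hence $\sigma(c')=S$. □

Part (c) misses the components that are balanced at $z$ but not generically. These occur only when the gains depend on the input. The next lemma deals with them.

**Lemma 2.4.** *Starting from $z$, we can force in $O(\log^3m)$ moves a point $c$ at which $S_z(c)$ is secure.*

**Proof.** At the current point $c$, let $T$ be the union of the components of $S_z(c)$ that are not secure. This set shrinks from move to move. Repeat the following $h$ times.

Avoid $p_T$, reaching a point $z'$. Apply Lemma 2.3 at $z'$ with a parameter $\eta'$ smaller than the $\theta$ of $S_z$. By (b), $S_z(c)\subseteq S_{z'}(c)$ near $z'$. Use Lemma 2.2 to reach a point $c$ at which $S_{z'}(c)$ is generically tight.

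A component of $S_z(c)$ that is unbalanced at $z'$ lies in a component of $S_{z'}(c)$ that is unbalanced, and hence stable, at $z'$. It is secure by (c). So the new $T$ is balanced at $z'$, and its level has risen unless it was already infinite.

At the end $T$ is generically balanced, so its components are stable at $z$. They are also generically tight. By (c) they are secure, so $T$ is empty. □

**Lemma 2.5.** *For a regular problem, $O(\log^4m)$ moves force a point near which $\sigma$ is constant.*

**Proof.** We first make the set $\tau$ of secure edges generically spanning. Count isolated nodes as balanced components of $\tau$. A generically balanced component has a left kernel vector $y$ whose entries on its nodes are products of gains. Call the component *active* if the rational function $yb$ is nonzero. Then $\tau$ is generically spanning exactly when no component is active.

Avoid $yb$ for all active components, reaching a point $z$, and apply Lemma 2.4. The new secure set contains $\tau$ and is spanning at $z$. An active component of the new set is made up of generically balanced components of $\tau$. Its function $yb$ is a combination of theirs, with coefficients that are finite and nonzero at $z$. This function vanishes at $z$ but not identically, so at least two of the old components are active. The number of active components is thus at least halved, and $O(\log m)$ repetitions leave none.

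Fix the resulting $\tau$ and make it stable, reaching a point $z$. There are $\alpha,\beta>0$ such that the following hold at every $c$ near $z$:

- $\tau$ is spanning, and some optimal solution is at least $\alpha$ on $\tau$;
- every kernel vector $g$ whose support is a cycle has $|g_e|\ge\beta\|g\|$ on that cycle.

The second statement holds because gains are bounded above and away from zero in absolute value.

Apply Lemmas 2.3 and 2.4 at $z$ with $\eta<\alpha\beta$, obtaining a secure set $\tau'=\tau\cup S_z(c)$. Make $\tau'$ stable, reaching a point $z'$ with $S_z(z')\subseteq\tau'$. Apply Lemma 2.3 at $z'$, with a parameter so small that $S_{z'}$ always contains $\tau'$. By Lemma 2.2, reach a point $c$ at which $S=S_{z'}(c)$ is generically tight. The set $S$ is generically spanning. By (d), it remains to show that it is stable at $z'$.

Let $C$ be a component of $S$ that is balanced at $z'$, and let $e\in C\setminus\tau$. From a point of $O(z')$ with support $S$, subtract a solution of $Bf=b$ supported in $\tau$. The difference is a kernel vector that is positive on $S\setminus\tau$. Decompose it into sign-compatible kernel vectors of minimal support. One of them, $g$, has $g_e>0$ and is nonnegative outside $\tau$. Its support lies in the balanced set $C$, so it is a cycle.

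Adding $\alpha g/\|g\|$ to an optimal solution that is at least $\alpha$ on $\tau$ gives another optimal solution. Therefore $\mu_e(z')\ge\alpha\beta>\eta$, and $e\in S_z(z')\subseteq\tau'$. So $C$ is a component of $\tau'$, and is stable at $z'$. The unbalanced components of $S$ are stable as well. □

### 2.3. Arbitrary problems

**Proof of Theorem 2.1.** Write $(B,b,q)$ for the problem. Call it *tame* if there is $K$ such that, wherever it has an optimum near the current point, it has primal and dual optimal solutions of norm less than $K$. Call it *constant* if near the current point it either never has an optimum, or always has one with the same $\sigma$.

*Tame problems can be made constant.* The problem

$$\min\{qf+K\|Bf-b\|_1:\ 0\le f\le K\}$$

is regular. It becomes an LP2 of size $O(m)$ without zero columns as follows. Add two artificial variables for each row, and equations $f_e+s_e=K$. If $f_e$ occurs in two original rows, replace it by $K-s_e$ in one of them. Apply Lemma 2.5 to this LP2.

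If $(B,b,q)$ has an optimum, the penalty is exact because $\|\pi\|<K$. The new optimal support then consists of $\sigma$ and all the $s_e$, with no artificial variable. Conversely, a support with all the $s_e$ and no artificial variable gives a local, and hence global, optimum of $(B,b,q)$. So $(B,b,q)$ is constant.

Whenever a problem has been made constant and has an optimum, we also make its $\sigma$ stable. A strictly complementary pair of optimal solutions then extends continuously to nearby points. This gives two bounds, both uniform near the current point.

(P) *If $(B,0,q)$ is constant and has an optimum, every feasible $f$ of $(B,b,q)$ can be replaced by one of equal cost and norm $O(1+|qf|)$.*

Let $(g,\pi)$ be the pair for $(B,0,q)$, and let $Z$ be the support of $g$. The reduced cost $r=q-B^T\pi$ is zero on $Z$ and positive elsewhere. The identity $rf=qf-b\pi$ bounds $f$ outside $Z$, and therefore bounds $B_Zf_Z$. Replace $f_Z$ by $B_Z^+B_Zf_Z+tg_Z$, with $t\ge0$ just large enough for nonnegativity.

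(D) *If $(B,b,0)$ is constant and has an optimum, every dual feasible $\pi$ of $(B,b,q)$ can be replaced by one of equal value and norm $O(1+|b\pi|)$.*

Let $(f,y)$ be the pair for $(B,b,0)$, and let $Y$ be the support of $f$. Then $B^Ty$ is zero on $Y$ and negative elsewhere. The same identity bounds the reduced costs of $\pi$ on $Y$, and therefore bounds $B_Y^T\pi$. Replace $\pi$ by $(B_Y^T)^+B_Y^T\pi+ty$, with $t\ge0$ just large enough for feasibility.

*Every problem can be made constant.* The problem $(B,0,0)$ is tame, so make it constant. Then $(B,b,0)$ is tame by (P) with $q=0$, and $(B,0,q)$ is tame by (D) with $b=0$. Make both constant. They decide primal and dual feasibility, so if either has no optimum, the query is settled. Otherwise there are bounded primal and dual feasible solutions, and the optimal value is bounded. By (P) and (D), $(B,b,q)$ is tame, and we make it constant.

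*Choosing a basis.* Choose a constant vector $w>0$ with two properties: no generically dependent set is generically tight for the costs $w$, and every set that generically spans $Bw$ has the generic rank of $B$. This excludes only finitely many proper subspaces.

Make $(B_\sigma,b,w_\sigma)$ constant. Its optimal support is tight on an open set, so it is generically tight and hence generically independent. It carries an optimal solution of the query.

Next make $([B,-B_\sigma],\,Bw,\,(q,-q_\sigma))$ constant. The dual feasible solutions of this problem are the dual optimal solutions of the query. Its optimal support generically spans $Bw$, and so has full generic rank. Extend the first support to a generic basis using columns of the second, and avoid a maximal nonzero minor of this basis. The basis is then optimal near the current point.

We have used Lemma 2.5 six times. Each move avoids $m^{O(1)}$ functions of degree $m^{O(1)}D$. For a linear query, all gains, denominators and minors of $B$ are constants, and the other functions avoided are affine. □

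## 3. Application to three nonzeroes per column

Fix $k\ge2$. We define a circuit with input $\xi\in\mathbb R^{2k}$, each gate of which computes an absolute value. Layer $0$ has the gates $y_{0,i}=|\xi_i|$. In layer $j=1,\dots,k$, for each $i\ge2j$, we start from $y_{j-1,i}$ and apply $k$ times the *fold*

$$u\mapsto|2u-y_{j-1,2j-1}|.$$

Each application is a gate, and the last one is called $y_{j,i}$. Number the $k^3+2k$ gates in the order of evaluation, and let

$$F(\xi)=\sum_g8^{-g}y_g(\xi).$$

**Lemma 3.1.** *$F(\xi)$ is the minimum of $\sum_g8^{-g}y_g$ when each gate equation $y_g=|\cdot|$ is relaxed to $y_g\ge|\cdot|$. In particular, $F$ is convex.*

**Proof.** Let $\Delta$ be the difference between a feasible solution and the true gate values. Then $\Delta_g\ge-2\sum_{i<g}|\Delta_i|$, and so $\Delta_g\ge|\Delta_g|-4\sum_{i<g}|\Delta_i|$. Summing gives $\sum8^{-g}\Delta_g\ge\frac37\sum8^{-g}|\Delta_g|\ge0$. □

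Our LP3 is the homogenized dual of this program. Let $a_{ig}\in\{2,-1,0\}$ be the coefficient of $y_g$ inside gate $i$. The variables are $\lambda^\pm_g,t_g,t_0\ge0$, and the program is

$$\begin{aligned}\max\quad&\sum_{g\le2k}\xi_g(\lambda_g^+-\lambda_g^-)-s\,t_0\\ \text{s.t.}\quad&\lambda_g^++\lambda_g^--\sum_ia_{ig}(\lambda_i^+-\lambda_i^-)=t_g,\qquad t_{g-1}=8t_g\qquad\text{for all }g.\end{aligned}$$

It has size $O(k^3)$ and at most three nonzeroes per column. If $t_0=0$, backward induction on $g$ gives $\lambda=0$. By duality, zero is optimal exactly when $s\ge F(\xi)$.

**Lemma 3.2.** *Starting from $(\xi,s)=(0,0)$, the opponent can respond to any $k$ moves of degree less than $2^{k-1}$ with points satisfying $s=F(\xi)$.*

**Proof.** Say that $\xi$ is at *stage $j$* if the following hold near $\xi$:

- $y_{j,i}=|\ell_i|$ for $i>2j$, where the $\ell_i$ are independent linear forms vanishing at $\xi$;
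- all other gates in layers $0,\dots,j$ are linear.

The origin is at stage $0$. We show how to respond to a polynomial $p$ by passing from stage $j<k$ to stage $j+1$.

Let $\Gamma$ be the set of the $2^{k-1}$ odd multiples of $2^{-k}$ in $(0,1)$. When $u\mapsto|2u-1|$ is iterated from $v\in\Gamma$, the first zero occurs at step $k$. Near $v$, the $k$th iterate is $2^k|u-v|$.

Complete the $\ell_i$ to coordinates $\ell_1,\dots,\ell_{2k}$. Consider directions $w$ with $\ell_{2j+1}(w)=1$, $\ell_{2j+2}(w)=u\in(0,1)$, and $\ell_i(w)=v_i\in\Gamma$ for all other $i$. For small $\varepsilon>0$ we have

$$F(\xi+\varepsilon w)=F(\xi)+\varepsilon\psi_v(u),$$

where $\psi_v$ is convex and piecewise linear. All gates beyond layer $j+1$ vanish at $\xi+\varepsilon w$. Thus $\psi_v$ is an affine function plus a positive combination of the first $k$ iterates of $u$. At each point of $\Gamma$ only the last iterate has a breakpoint, so $\psi_v$ has one too. By convexity, the graph of $\psi_v$ contains segments of more than $2^{k-1}$ distinct lines.

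Take the lowest nonzero homogeneous part of the expansion of $p$ at the current point, and set the coordinate $\ell_{2j+1}$ to $1$. This gives a nonzero polynomial $p_0(v,u,s')$ of degree less than $|\Gamma|$. Choose $v$ with entries in $\Gamma$ so that $p_0(v,\cdot,\cdot)$ is nonzero. This polynomial cannot vanish on all the segments. So $p_0(v,u,\psi_v(u))\ne0$ for some $u$ that is not a multiple of $2^{-k}$.

For small $\varepsilon>0$, the point $(\xi+\varepsilon w,F(\xi+\varepsilon w))$ lies in the named neighborhood and has $p\ne0$. Near it, $y_{j+1,i}=2^k|\ell_i-v_i\ell_{2j+1}|$ for $i>2j+2$, and all other gates up to layer $j+1$ are linear. It is therefore at stage $j+1$. □

**Proof of Theorem 1.1.** Take $k=\Theta(N^{1/3})$, and restrict the algorithm to the objectives given by $(\xi,s)$. Play the strategies of Theorem 2.1 for all queries of the first round simultaneously, multiplying their polynomials, against the opponent of Lemma 3.2. Return the answers that are valid near the point reached. They determine the queries of the next round, and we continue from the same point.

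This takes $O(R\log^4m)$ moves of degree $m^{O(1)}D$. If $R\log^4m+\log D$ is less than a small constant times $k$, Lemma 3.2 covers all these moves. We end at a point with $s=F(\xi)$, near which the same answers are valid in every round. The algorithm then gives the same output on inputs with $s>F(\xi)$ and with $s<F(\xi)$, a contradiction. □

**Proof of Corollary 1.1.** Given the earlier answers and comparisons, each register holds a rational function of $c$. In an oracle call, multiply each row and the objective by the square of the product of its denominators. This gives a query with the same answers. By Cramer's rule, one step multiplies the degrees by at most $m^{O(1)}$. A machine running for $R$ steps is thus an $(R,m,m^{O(R)})$-algorithm. □

## 4. A nearly tight bound for linear algorithms

Linear algorithms cover schemes in which the gains are chosen from earlier answers, while prices and supplies are updated by linear operations. For the following programs, the flow oracle saves at most a polylogarithmic factor over plain comparisons.

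**Theorem 4.1.** *For every large $N$ there is an LP3 with $N$ variables and entries in $\{0,\pm1\}$ for which every linear algorithm satisfies $R\log^5m=\Omega(N)$. For the same LP3, $O(N)$ rounds of polynomially many linear comparisons suffice.*

**Proof.** We need a matrix $A$ with two properties, for a constant $\delta>0$:

(i) every nonzero vector of $V=\ker A$ has at least $\delta N$ nonzeroes;

(ii) for every set $J$ of at most $N/10$ columns, some nonzero $x\ge0$ in $V$ vanishes on $J$.

Property (i) comes from a low-density code [10]. Take $r=\lfloor N/10\rfloor$ rows, and place three nonzeroes at random in each column. The probability that some $i\le\delta N$ columns meet at most $3i/2$ rows is at most

$$\sum_{1\le i\le\delta N}\binom Ni\binom r{\lfloor3i/2\rfloor}\Big(\frac{\lfloor3i/2\rfloor}r\Big)^{3i}\le\sum_{1\le i\le\delta N}\big(C\sqrt{i/N}\big)^i,$$

where $C$ is an absolute constant. For small $\delta$ this is less than $1$. So there is a pattern in which every nonempty set of at most $\delta N$ columns has a row containing exactly one of its nonzeroes. This gives (i) for any choice of signs.

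Start with all nonzeroes equal to $1$, and choose a sign for each column. By Gordan's theorem, (ii) fails only if the sign vector agrees, outside some $J$, with the signs of a vector of the row space. We may perturb this vector so that it has no zero entry. There are at most $M=\sum_{i\le N/10}\binom Ni\le2^{0.47N}$ such sign patterns, one for each cell of $N$ hyperplanes in $\mathbb R^r$. So at most $M^2<2^N$ choices fail.

Now restrict the input to $V$, and let $\bar e_j$ be the projection of the $j$th unit vector onto $V$. The opponent starts at $0$ and takes steps $c\mapsto c-\varepsilon\bar e_j$ with small $\varepsilon>0$. A move names $m^{O(1)}$ affine functions. Each one that vanishes at the current point has a nonzero gradient in $V$. By (i), some step makes a fraction $\delta$ of these nonzero, while keeping the others nonzero. So $O(\log m)$ steps respond to a move.

If $R\log^5m$ is less than a small constant times $N$, Theorem 2.1 settles all rounds within $N/10$ steps. The final $c$ has $cx\le0$ for all feasible $x$. By (ii), $cx=0$ for some feasible $x\ne0$. Zero is then optimal for $c$, but not for the nearby inputs $c+\varepsilon x$, a contradiction.

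For the upper bound, the feasible cone has at most $2^N$ extreme rays, generated by integer vectors of norm $2^{O(N)}$. Kane et al. [15, Theorem 1.6 and Section 5] determine the signs of $cx$ for all $x$ in a set $H\subset\mathbb Z^N$ in $O(\log|H|)$ rounds. Each round makes a number of linear comparisons polynomial in $N$ and in the logarithm of the largest norm in $H$. □

## 5. Application to the maximum cut relaxation

The *semimetric polytope* on $n$ nodes is defined by the triangle inequalities

$$x_{ij}\le x_{ik}+x_{jk},\qquad x_{ij}+x_{ik}+x_{jk}\le2.$$

A *rooted* relaxation keeps only the triangles that meet a given set of roots. In [12, Section 4], optimization with one root is reduced to sign tests and one flow problem, and the other triangles are dualized. We determine how many roots can be kept.

**Theorem 5.1.** *Let $P$ be any polytope that contains the semimetric polytope on $n$ nodes and is contained in its relaxation with three roots. Every $(R,m,D)$-algorithm that decides whether $\max_{x\in P}cx=0$ satisfies*

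$$R\log^4m+\log D=\Omega(n^{1/3}).$$

*Every linear algorithm satisfies $R\log^5m=\Omega(n)$. For the relaxations with one or two roots, there are linear algorithms with $R=O(1)$ and $m=O(n^2)$.*

**Proof.** Let $Q$ be the feasible cone of Theorem 1.1 or Theorem 4.1. We construct, with $O(N)$ nodes, a face $\Phi$ of $P$ containing $0$ and a linear map $\varphi$ such that $\varphi(\Phi)$ lies in $Q$ and contains all points of $Q$ near $0$.

This suffices. Let $c_0$ be an objective whose optimal face is $\Phi$. For small $c$, the objective $c_0+\varphi^Tc$ is maximized on $\Phi$. Its maximum is zero exactly when $cx\le0$ on $Q$. The proofs in Sections 3 and 4 may start in any neighborhood of $0$, so both bounds carry over.

Using free variables for partial sums, write $Q$ with $O(N)$ homogeneous equations, each having at most three terms with coefficients $\pm1$. Number the roots $1,2,3$, modulo $3$. For any other node $i$, put $d_t(i)=x_{ti}-x_{t+1,i}$. These three differences sum to zero.

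We use two kinds of nodes, *junctions* and *wires*. Each wire has a type $t\in\{1,2,3\}$, and each junction is linked to one wire of each type. Linking a wire $w$ of type $t$ to a junction $i$ means imposing the tight triangle inequalities

$$x_{tw}=x_{ti}+x_{iw},\qquad x_{t+1,w}=x_{t+1,i}+x_{iw}.$$

They force $d_t(w)=d_t(i)$. Fix a junction $o$, and define the *value* of $w$ to be $d_t(w)-d_t(o)$. The three wires at $o$ have value zero, and the three values at any junction sum to zero.

For each variable $a$, introduce six wires $(t,\pm)$. For each of them, add a junction linked to $(t,\pm)$, to $(t+1,\mp)$, and to the zero wire of type $t+2$. These junctions join the six wires in a cycle. If $a$ denotes the value of $(1,+)$, they force $(t,\pm)$ to have value $\pm a$. Each equation is now imposed by one more junction.

To impose $a\ge0$, require $x_{1w}=x_{1o}+x_{ow}$ for $w=(1,+)$. The inequality $x_{2w}\le x_{2o}+x_{ow}$ then gives $d_1(w)\ge d_1(o)$. These equalities define $\Phi$, and the values of the original variables define $\varphi$. We have shown that $\varphi(\Phi)\subseteq Q$.

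Conversely, take a point of $Q$ for which all values have absolute value at most $0.01$. Set the distances between roots to $0.5$, and define $p_i=(x_{1i},x_{2i},x_{3i})$ as follows.

- A junction with values $v_1,v_2,v_3$ has $p_i=(0.5+v_1,\ 0.5,\ 0.5-v_2)$.
- A wire of type $t$ and value $v$ has entries $0.6+v,\ 0.6,\ 0.5$ in positions $t,t+1,t+2$.
- An unused node has $p_i=p_o$.

For nonroots, put $x_{ij}=\|p_i-p_j\|$. Distances involving a root lie in $[0.49,0.61]$, and the other distances are at most $0.12$. With the definition of the norm, this gives all triangle inequalities. For a linked pair, entries $t$ and $t+1$ of $p_w-p_i$ are equal and at least $0.09$, while the third has absolute value at most $0.01$. So the link equalities hold. The sign equalities hold because $p_w-p_o=(0.1+a,\ 0.1,\ 0)$ with $a\ge0$. The point is thus in $\varphi(\Phi)$.

It remains to treat two roots $r,s$. This follows from the sum and difference substitution of two-commodity flow [13]. Put $z_{ij}=1-2x_{ij}$, $z_{ri}=u_i+v_i$, $z_{si}=u_i-v_i$ and $\theta=1-x_{rs}$. The constraints become $|u_i|\le\theta$, $|v_i|\le1-\theta$ and

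$$|u_i+u_j|+|v_i+v_j|-1\le z_{ij}\le1-|u_i-u_j|-|v_i-v_j|.$$

This interval is the sum of the nonempty interval $[\,|u_i+u_j|-\theta,\ \theta-|u_i-u_j|\,]$ and the corresponding interval for $v$ and $1-\theta$. Every feasible point is therefore a convex combination of feasible points with $\theta=1$ and with $\theta=0$. Each of these two faces is a copy of the relaxation with one root. Two flow problems as in [12], followed by sign tests on their values, complete the algorithm. □
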